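# Global Tracking Leaky PI Control of Generic Passive Bilinear Systems with Few Resistors and its Application to the Boost and Modular Multilevel Converters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tracking of *all* admissible trajectories of the passive bilinear system $P\dot x=[J_0+\sum_i u_iJ_i-RR^\top]x+Ds(t)$, which has $n$ states, $m$ controls, $r$ resistors (columns of $R$) and $p$ sources. The known rank condition for passivity-based PI control needs $r\ge n-m$ and restricts the trajectory. We prove that, generically, the required number of resistors is bounded independently of $n$ and $m$. For arbitrary switching matrices $J_i$ and almost every $(P,J_0,R,D)$ with $r\ge p+4$, a PI with a leaky integrator globally tracks all admissible trajectories. This holds for all positive gains and every bounded source that does not die out. The threshold $p+4$ cannot be lowered to $p-1$. For generic smooth periodic sources four resistors suffice, and one suffices if $p\ge m$. The boost and modular multilevel converters are treated directly, without genericity.

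## 1. Introduction

Averaged models of power converters are bilinear: a passive linear network is interconnected through lossless switches. Their incremental model is passive [2], which makes PI control of a passive output a natural design. Cisneros, Pirro, Bergna, Ortega, Ippoliti and Molinas [1] posed for this class the problem of tracking every admissible trajectory from every initial condition. Their PI solves it for the trajectories that satisfy a pointwise rank condition.

That condition has two limitations. It requires dissipation in at least $n-m$ independent directions, although converters are designed to have few losses. It also excludes the normal operation of the modular multilevel converter (MMC), as shown in Section 6. The later results we know of assume positive definite dissipation [3], a condition that again forces $r\ge n-m$ [5], or detectability at the chosen reference (see [4]).

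The objective of this paper is to find how much dissipation the problem of [1] needs. We fix the switching matrices arbitrarily and add to the integrator a leak, as in [3], which may be arbitrarily small. For all linear networks outside an algebraic hypersurface, all admissible trajectories are then globally tracked in each of the following cases.

- $r\ge p+4$, and the source is any bounded signal that does not die out.
- $r\ge4$, and the source is a generic smooth periodic signal.
- $r\ge1$, $r+p>m$, and the source is a generic smooth periodic signal.

Thus five resistors are enough for a generic network with one DC or AC source, however many storage elements and switches it has. With $r=p-1$ tracking can fail on an open set of networks, so the first threshold is optimal up to an additive constant of at most four.

Our first step, which reduces convergence to an observability property of limiting equations, is classical [10]. For switched systems with a weak Lyapunov function it was carried out in [6]. The new part is to prove this property for all trajectories at once. The closest results are the genericity theorems for observability [7] and for singular trajectories [8]. They allow arbitrary smooth perturbations of the system, which destroy bilinearity, passivity and the rank of the dissipation. Genericity within the port-Hamiltonian class is known for controllability of linear systems [9]. Here finitely many parameters must serve an infinite-dimensional family of references, and the switches are not perturbed.

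Section 2 formulates the problem and Section 3 identifies the obstruction to tracking. Section 4 studies this obstruction in generic networks. The main results are in Section 5, the two converters in Section 6, and conclusions in Section 7.

## 2. Global Tracking Problem

Consider $\dot x=Ax+\sum_{i=1}^m u_iB_ix+d(t)$, $x\in\mathbb R^n$, under the hypothesis of [1].

**Assumption 1.** There is $P=P^\top>0$ with $PA+A^\top P\le0$ and $PB_i+B_i^\top P=0$ for all $i$.

Writing $PA=J_0-Q$, $PB_i=J_i$ and $Pd=Ds$ gives
$$P\dot x=[J_0+J(u)-Q]x+Ds,\qquad J(u):=\sum_{i=1}^m u_iJ_i,\qquad Q=RR^\top. \tag{1}$$
Here $J_0,\dots,J_m$ are skew-symmetric, $R\in\mathbb R^{n\times r}$ with $1\le r\le n$, and $D\in\mathbb R^{n\times p}$ with $p\ge1$. The source $s$ is bounded and measurable.

The *switching matrices* $J_1,\dots,J_m$ are fixed. The *network* $\theta=(P,J_0,R,D)$ ranges over an open subset $\Theta$ of a vector space of dimension $n^2+n(r+p)$.

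An *admissible trajectory* is a bounded solution $x_\star$ of (1) on $[0,\infty)$ with a bounded measurable input $u_\star$. As in [1], the signals $x,x_\star,u_\star$ are available and the control is unconstrained. We use the controller
$$y_i=x^\top J_ix_\star,\qquad \dot z=-y-\varepsilon z,\qquad u=u_\star-K_Py+K_Iz, \tag{2}$$
with symmetric $K_P,K_I>0$ and $\varepsilon>0$. The choice $\varepsilon=0$ gives the controller of [1].

The controller *solves the global tracking problem* if, for every admissible trajectory and every $(x(0),z(0))$, all signals are bounded and $x-x_\star\to0$. It does so *exponentially* if $(x-x_\star,z)$ decays exponentially, with constants that may depend on the reference and on a bound for the initial condition.

Every sequence $t_k\to\infty$ has a subsequence along which the translates $(x_\star,u_\star,s)(t_k+\cdot)$ converge on $[0,\infty)$, the first locally uniformly and the others weak-$*$ in $\mathcal L_\infty$. We call the resulting triple a *limit* of the reference. It is bounded and, by bilinearity, satisfies (1).

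The source *dies out* if all its limits are zero, that is, if $\int_t^{t+T}s\to0$ for every $T$. It is *persistent* if none of its limits is zero. Nonzero constant or periodic sources are persistent.

## 3. Passivity and Hidden Motions of the Incremental Model

A *hidden motion* is a solution $(x,u,s)$ of (1) on an interval, together with a nonzero solution $w$ of
$$P\dot w=[J_0+J(u)-Q]w,\qquad R^\top w=0,\qquad w^\top J_ix=0\quad(i=1,\dots,m). \tag{3}$$
We say that $(x,u,s)$ *carries* $w$. Neither the resistors nor the passive output detect such an error.

**Lemma 1.** All solutions of (1), (2) are bounded. If some limit of the reference carries no $w$ on $[0,\infty)$, then $(x-x_\star,z)\to0$. If no limit carries one, the convergence is exponential.

*Proof.* Put $\tilde x=x-x_\star$ and $\tilde u=u-u_\star$. Then $y_i=\tilde x^\top J_ix_\star$ and
$$P\dot{\tilde x}=[J_0+J(u)-Q]\tilde x+J(\tilde u)x_\star. \tag{4}$$
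The storage function $W=\frac12\tilde x^\top P\tilde x+\frac12z^\top K_Iz$ of [1] satisfies
$$\dot W=-|R^\top\tilde x|^2-y^\top K_Py-\varepsilon z^\top K_Iz, \tag{5}$$
which gives boundedness.

Fix $\rho>0$. Suppose there are times $t_k\to\infty$ and solutions with $W_k(0)\le\rho$, $W_k(t_k)>0$ and
$$W_k(t_k+T)/W_k(t_k)\to1\quad\text{for every }T>0. \tag{6}$$
We claim that every limit of the reference along $t_k$ carries a $w$. The functions $(\tilde x_k,z_k)(t_k+\cdot)/\sqrt{W_k(t_k)}$ are uniformly bounded and uniformly Lipschitz. A subsequence therefore converges locally uniformly to some $(w,\zeta)$.

Integrate (5) and use (6). This gives $\zeta=0$ and the two algebraic conditions in (3), and hence $w(0)^\top Pw(0)=2$. It also shows that $\tilde u_k(t_k+\cdot)/\sqrt{W_k(t_k)}\to0$ locally uniformly. Passing to the limit in the integral form of (4) gives the differential equation in (3), which proves the claim.

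If $W\not\to0$ along a solution, then (6) holds for every sequence $t_k\to\infty$, so every limit carries a $w$. This proves the first assertion.

If no limit carries a $w$, there is an integer $k$ such that $W(t+k)\le(1-1/k)W(t)$ whenever $t\ge k$ and $W(0)\le\rho$. Otherwise, counterexamples for $k=1,2,\dots$ would satisfy (6). Exponential decay follows. ∎

**Remark 1.** If the reference itself carries $w$, then $x=x_\star+w$, $z=0$ is a closed-loop solution with constant $W$, and tracking fails. Moreover, for any control, $\frac{d}{dt}(w^\top P\tilde x)=w^\top J(\tilde u)\tilde x$. The right-hand side is of second order, so no controller stabilizes the linearization along this reference.

The inputs of a hidden motion are only measurable. The next lemma reduces the problem to analytic ones, in the spirit of [7]. We use three standard facts on semialgebraic sets [11].

- They are finite disjoint unions of analytic semialgebraic manifolds.
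- Their projections are semialgebraic and admit semialgebraic sections, analytic off a set of smaller dimension.
- Those with empty interior lie in the zero set of a nonzero polynomial.

**Lemma 2.** Let $\mathcal K$ be a semialgebraic set of pairs $(\xi,\upsilon)$, and let $F$ be a rational map without poles on $\mathcal K$. There is a semialgebraic set $\mathcal K_*$ of states such that:

(a) through each point of $\mathcal K_*$ passes an analytic solution of $\dot\xi=F(\xi,\upsilon)$, with analytic input and $(\xi,\upsilon)\in\mathcal K$;

(b) every absolutely continuous solution has $\xi(t)\in\mathcal K_*$ for almost every $t$ at which $(\xi(t),\upsilon(t))\in\mathcal K$.

*Proof.* Call a point $\xi$ of a manifold $S$ *viable* if some $\upsilon$ satisfies $(\xi,\upsilon)\in\mathcal K$ and $F(\xi,\upsilon)\in T_\xi S$. Every semialgebraic set of states is a finite disjoint union of analytic semialgebraic manifolds of two kinds:

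- those on which all points are viable, with an analytic choice of $\upsilon$;
- those with no viable point.

To see this, decompose the set into manifolds. In each one the viable points form a semialgebraic set. After removing a subset of smaller dimension, only open pieces of the two kinds remain. Now apply induction on the dimension to the removed subsets.

Decompose the whole state space in this way, and let $\mathcal K_*$ be the union of the manifolds of the first kind. Integrating their analytic tangent vector fields gives (a). For (b), note that $\dot\xi(t)\in T_{\xi(t)}S$ whenever the derivative exists and $t$ is a non-isolated point of $\xi^{-1}(S)$. The isolated points form a countable set. ∎

## 4. Hidden Motions of a Generic Network

### 4.1 Preliminaries

Let $\mathbb K$ be the countable field generated by the entries of $J_1,\dots,J_m$. Throughout this section, the coordinates of $\theta$ are algebraically independent over $\mathbb K$, and $(w,x,u,s)$ is an analytic hidden motion. Put
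$$f:=J(u)w,\qquad g:=J(u)x.$$

We work in the field $\mathbb F$ of quotients of real-analytic functions on the time interval. For tuples in $\mathbb F$, let $\operatorname{td}(\xi/\eta)$ be the transcendence degree of $\mathbb K(\xi,\eta)$ over $\mathbb K(\eta)$. We write $\operatorname{td}(\xi)$ when $\eta$ is empty, and $\operatorname{td}_\theta$ when $\mathbb K$ is replaced by $\mathbb K(\theta)$. The time derivatives of $\xi$ of orders $0,\dots,j-1$ are denoted by $\xi^{(<j)}$.

We recall the following from [12, Ch. VIII]. Transcendence degree is additive in towers. For a subfield $\mathbb L$, consider the vectors $\delta\xi$, where $\delta$ is a derivation of $\mathbb F$ vanishing on $\mathbb L$. They are exactly the vectors annihilated by the gradients of all polynomial relations of $\xi$ over $\mathbb L$. They form a space whose dimension over $\mathbb F$ is the transcendence degree of $\xi$ over $\mathbb L$.

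Differentiating a relation between $\xi$ and $\eta$ $j$ times in time, and then applying $\delta$, gives the following rule.

**(D)** If $\delta$ vanishes on $\mathbb K$, $\xi^{(<j)}$ and $\eta^{(\le j)}$, then $\delta\xi^{(j)}=\delta'\xi$ for a derivation $\delta'$ vanishing on $\mathbb K$ and $\eta$. In particular,
$$\operatorname{td}(\xi^{(j)}/\xi^{(<j)},\eta^{(\le j)})\le\operatorname{td}(\xi/\eta).$$
The same holds over any other field of constants.

Replacing $(w,x)$ by $(\lambda w,x+\mu w)$, with real $\lambda\ne0$ and $\mu$, gives a hidden motion with the same source. Choose $\lambda,\mu$ algebraically independent over the countable field generated by $\mathbb K$, $\theta$ and all derivatives of the original motion. We may then assume, when needed, that
$$\operatorname{td}_\theta(w)\ge1,\qquad \operatorname{td}_\theta(w,x/s^{(<j)})\ge2\quad\text{for all }j. \tag{7}$$

The following lemma is what allows arbitrary switching matrices. It is a form of the classical fact that conormal varieties are Lagrangian.

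**Lemma 3.**

(a) $\operatorname{td}(w,f,x,g)\le2n$.

(b) $\operatorname{td}(g/w,f,x)\le n-\operatorname{td}(w)$.

(c) Let either $(\alpha,\beta,\phi)=(1,0,x)$, or $\alpha\in\mathbb F$, $\beta=1$, $\phi=w$. Consider the field generated over $\mathbb K$ by $\alpha$, $(w,f,x,g)^{(<j)}$ and $\alpha w^{(j)}+\beta x^{(j)}$. Over this field, the pair $(\phi^{(j)},\alpha f^{(j)}+\beta g^{(j)})$ has transcendence degree at most $n$.

*Proof.* For every derivation $\delta$ over $\mathbb K$, skew-symmetry and (3) give
$$w^\top\delta g+f^\top\delta x=w^\top J(\delta u)x=0.$$
Apply $\delta_1$ to this identity for $\delta_2$, subtract the expression with the indices exchanged, and use the identity for $[\delta_1,\delta_2]$. The result is
$$\delta_1w^\top\delta_2g+\delta_1f^\top\delta_2x=\delta_2w^\top\delta_1g+\delta_2f^\top\delta_1x. \tag{8}$$
So the vectors $\delta(w,f,x,g)$ form an isotropic subspace for a symplectic form on $\mathbb F^{4n}$. This proves (a).

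If $\delta_1$ vanishes on $w,f,x$, then (8) makes $\delta_1g$ orthogonal to all vectors $\delta_2w$. This proves (b).

For (c), let $\delta_1,\delta_2$ vanish on the stated field. By (D), their values on $(w,f,x,g)^{(j)}$ satisfy (8). Put $h=\alpha f^{(j)}+\beta g^{(j)}$ and substitute $\alpha\delta_iw^{(j)}+\beta\delta_ix^{(j)}=0$. In both cases (8) becomes
$$(\delta_1\phi^{(j)})^\top\delta_2h=(\delta_2\phi^{(j)})^\top\delta_1h.$$
The vectors $\delta(\phi^{(j)},h)$ therefore form an isotropic subspace of $\mathbb F^{2n}$. ∎

### 4.2 Counting the conditions on the network

We express the network in a basis made of derivatives of the motion, as in a Krylov reduction. A *list* is a sequence $v_1,\dots,v_\nu$ of vectors among the $w^{(j)},x^{(j)}$, linearly independent over $\mathbb F$. Its first $\tau\in\{1,2\}$ members have $j=0$, and every later member is the derivative of an earlier one. Each member satisfies
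$$P\dot v_l=(J_0-RR^\top)v_l+h_l+D\sigma_l. \tag{9}$$
Its *input* $(h_l,\sigma_l)$ is $(f^{(j)},0)$ if $v_l=w^{(j)}$, and $(g^{(j)},s^{(j)})$ if $v_l=x^{(j)}$.

Complete the list with standard unit vectors to a basis $v_1,\dots,v_n$. *Row $k$* of the network consists of
$$v_k^\top Pv_l\ \ (l\le k),\qquad v_k^\top J_0v_l\ \ (l<k),\qquad v_k^\top R,\qquad v_k^\top D.$$
The rows have $\dim\Theta$ entries in total. Together with the basis, they determine $\theta$ rationally.

Starting from $\mathbb K$, we adjoin the rows in increasing order, interspersed with other elements called *data*, which include the list. We use three terms.

- An element is *known* if it lies in the field built so far.
- The *cost* of some data is their transcendence degree when they are adjoined.
- A row *saves* $c$ if its transcendence degree, when it is adjoined, is at most its number of entries minus $c$.

Since $\operatorname{td}(\theta)=\dim\Theta$, additivity gives
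$$\operatorname{td}_\theta(\text{data})\le\text{total cost}-\text{total saving}. \tag{10}$$

Because $P>0$, each matrix $(v_i^\top Pv_l)_{i,l\le k}$ is invertible over $\mathbb F$. This gives a second rule.

**(G)** A vector $v\in\operatorname{span}(v_1,\dots,v_k)$ and its coordinates are known once $v_1,\dots,v_k$, rows $1,\dots,k$ and the numbers $v_i^\top Pv$, $i\le k$, are known.

**Lemma 4.** Suppose $v_1,\dots,v_k$ and the rows before row $k$ are known.

(a) If $v_k=\dot v_l$ with $l<k$, and the input of $v_l$ is known, then the $k-1$ entries $v_k^\top Pv_i$, $i<k$, are known.

(b) Let $v_l$, $l<k$, be a member of the list with known input, such that $\dot v_l$ is a known vector of $\operatorname{span}(v_1,\dots,v_k)$. Then $v_k^\top J_0v_l$ is determined by the entries of $P,R,D$ in row $k$.

(c) If $v_k$ is some $w^{(j)}$, then $v_k^\top R=0$.

(d) Suppose each member $v_l$ and its input are known before row $l$, and let $\nu_w$ be the number of members of the form $w^{(j)}$. Then rows $1,\dots,\nu$ save $\nu(\nu-\tau)+r\nu_w$. If the span of the list is closed under differentiation, all rows together save $\nu(n-\tau)+r\nu_w$.

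*Proof.* Multiply (9) by $v_i^\top$ to get (a), and by $v_k^\top$ to get (b). Part (c) follows from (3).

For $\tau<k\le\nu$, exactly $k-\tau$ members precede their derivative among $v_{\tau+1},\dots,v_k$. By (a) and (b), row $k$ saves $2k-1-\tau$. These numbers sum to $\nu(\nu-\tau)$, and (c) adds $r\nu_w$.

If the span is closed, then (9) and (G) make every $\dot v_l$ known after row $\nu$. By (b), each of the remaining $n-\nu$ rows saves $\nu$. ∎

We first apply the count to $x$ and $w$ separately.

**Lemma 5.**

(a) If $x\not\equiv0$, then $\operatorname{td}(x,g)\ge n-p-1$.

(b) The number $c:=\operatorname{td}(w,f)$ satisfies $c\ge n+r-1$. Under (7),
$$\operatorname{td}_\theta(w^{(j)}/w^{(<j)})\le c-n-r\qquad(j\ge n).$$
Both statements in (b) also hold with $c:=\operatorname{td}(w,f/M)$, where $M:=P^{-1}D$.

*Proof.* Take the longest list $x,\dot x,\dots,x^{(\nu-1)}$. Its span is closed. By (D), the data $(x,g,s)^{(<\nu)}$ cost at most $\nu(\operatorname{td}(x,g)+p)$, while the rows save $\nu(n-1)$. Now (10) gives (a).

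For the longest list $w,\dots,w^{(\nu-1)}$, use the data $(w,f)^{(<\nu)}$. Together with $\theta$ they determine $w^{(\nu)}$, so
$$\operatorname{td}_\theta(w^{(\le\nu)})\le\nu(c-n-r+1).$$
In particular $c\ge n+r-1$. By (D), the integers $d_j=\operatorname{td}_\theta(w^{(j)}/w^{(<j)})$ do not increase with $j$. Under (7), the left-hand side above is thus at least $1+\nu d_\nu$. Hence $d_j\le d_\nu\le c-n-r$ for $j\ge\nu$.

The equations for $w$ do not contain $D$, and $(P,J_0,R)$ is algebraically independent over $\mathbb K(M)$. For the last assertion, delete the entries of $D$ from the rows and repeat the argument over $\mathbb K(M)$. ∎

### 4.3 Sources that admit a hidden motion

The next lemma is the main step of the paper.

**Lemma 6.** If $w$ and $x$ are linearly independent over $\mathbb F$, there is an integer $b$, $1\le b\le n$, such that
$$\operatorname{td}_\theta(s^{(<b)})<(p+4-r)\,b. \tag{11}$$

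*Proof.* Assume (7). Let $a\ge1$ be the largest integer such that
$$w,x,\dot w,\dot x,\dots,w^{(a-1)},x^{(a-1)}$$
are linearly independent. Begin the list with these vectors, and let $U$ be their span. Adjoin $(w,f,x,g,s)^{(<a)}$. By Lemma 3(a) and (D), this costs at most $(2n+p)a$. Then adjoin rows $1,\dots,2a$, which save $2a(2a-2)+ra$.

*Case 1: $w^{(a)},x^{(a)}\in U$.* The span is closed, so the total saving is $2a(n-2)+ra$. The right-hand side of (10) is at most $(p+4-r)a$. By (7), inequality (11) holds with $b=a$.

Outside Case 1 there is, up to a factor, exactly one relation
$$\Lambda_1w+\Lambda_2x=0,\qquad \Lambda_1=\alpha\frac{d^a}{dt^a}+\cdots,\quad \Lambda_2=\beta\frac{d^a}{dt^a}+\cdots, \tag{12}$$
with scalar differential operators of order at most $a$ and coefficients in $\mathbb F$. Normalize it so that either $\beta=1$ or $(\alpha,\beta)=(1,0)$. Put $\phi=w$ if $\beta=1$, and $\phi=x$ if $\beta=0$. Then $\phi^{(a)}\notin U$.

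Once $\alpha$ is known, (9) and (G) make $\alpha w^{(a)}+\beta x^{(a)}\in U$ known, and with it all coefficients of (12).

Let $\dot\Lambda_i$ be obtained by differentiating the coefficients of $\Lambda_i$. The derivative of (12) gives
$$\chi:=\Lambda_1\dot w+\Lambda_2\dot x=-\dot\Lambda_1w-\dot\Lambda_2x\ \in\ U\oplus\mathbb F\phi^{(a)}. \tag{13}$$
Applying $\Lambda_1$ to the equation for $w$ and $\Lambda_2$ to that for $x$, and adding, gives
$$P\chi-D\Lambda_2s=\Lambda_1f+\Lambda_2g. \tag{14}$$

*Case 2: $(\chi,\Lambda_2s)\ne0$.* End the list with $v_{2a+1}=\phi^{(a)}$. Adjoin $\alpha$ and $\beta s^{(a)}$, at cost at most $\beta(1+p)$. Then adjoin $(\phi^{(a)},\alpha f^{(a)}+\beta g^{(a)})$, at cost at most $n$ by Lemma 3(c). Now $w^{(a)}$, $x^{(a)}$, $\Lambda_2s$ and the right-hand side of (14) are known.

By Lemma 4(a)–(c), row $2a+1$ saves $2a+2a+\beta r$. After this row, $\chi$ is known by (13), (14) and (G).

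Each later row $k$ saves $2a$ entries of $J_0$ by Lemma 4(b). It also saves one entry of $P$ or $D$. Indeed, (14) multiplied by $v_k^\top$ is a linear equation on these entries, whose coefficients are known and not all zero. The total saving is therefore
$$2a(2a-2)+ra+4a+\beta r+(2a+1)(n-2a-1)=(2a+1)n-4a-1+r(a+\beta).$$
The total cost is at most $(2a+1)n+p(a+\beta)+\beta$. With $b=a+\beta$, (7) and (10) give
$$\operatorname{td}_\theta(s^{(<b)})+2\le(p+4-r)b+1-3\beta,$$
which implies (11).

*Case 3: $\chi=0$ and $\Lambda_2s=0$.* By (13) and linear independence, all coefficients of (12) are constant. By (14), $\Lambda_1f+\Lambda_2g=0$.

If $\beta=1$, replace $x$ by $x+\alpha w$ from the outset. This makes $\alpha=0$ and preserves $a$, $s$ and the hypotheses of this case. We will not use (7) here.

Let $(\Phi,\Psi)=((w,f),(x,g))$ if $\beta=1$, and exchange the two pairs if $\beta=0$. The constant-coefficient relations express $\Psi^{(j)}$, for every $j\ge a$, as a known combination of lower derivatives of $\Phi$ and $\Psi$. If $\beta=1$, then $\Lambda_2s=0$ likewise expresses $s^{(j)}$ through lower derivatives of $s$.

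Extend the list by $\phi^{(a)},\dots,\phi^{(b-1)}$, with $b$ as large as possible. Then $b>a$, and the list has $a+b$ members and a closed span. For $j=a,\dots,b-1$ adjoin $(\Phi,s)^{(j)}$. By (D) and Lemmas 3(a) and 5, each step costs at most
$$2n-\operatorname{td}(\Psi)+(1-\beta)p\le n+p+1-(1-\beta)r.$$
Finally adjoin the remaining rows. By Lemma 4(d), the total saving is $(a+b)(n-2)+ra+\beta r(b-a)$. Hence (10) gives
$$\operatorname{td}_\theta(s^{(<b)})\le(p+4-r)a+(p+3-r)(b-a)<(p+4-r)b.\qquad∎$$

When there are enough sources, a different count works with any $r\ge1$.

**Lemma 7.** Let $r+p>m$ and $N=2n^2+3n$. Then $\operatorname{td}_\theta(s^{(\le N)})<p(N+1)$.

*Proof.* Assume (7). Put $M=P^{-1}D$ and $Z=[J_1w,\dots,J_mw]$, and define
$$\varrho=\operatorname{rank}Z,\quad \varrho'=\operatorname{rank}Z^\top M,\quad \kappa=(p-\varrho')(\varrho-\varrho'),\quad\gamma=n-\operatorname{td}(w).$$
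Over $\mathbb K(w)$, the matrices $M$ with $\operatorname{rank}Z^\top M\le\varrho'$ form a variety of codimension $\kappa$. Thus $\operatorname{td}(M/w)\le np-\kappa$. Since $\operatorname{td}(M)=np$, additivity gives $\operatorname{td}(w/M)\le n-\gamma-\kappa$. As $f$ lies in the range of $Z$,
$$\operatorname{td}(w,f/M)\le n-\gamma-\kappa+\varrho.$$

Adjoin to $\mathbb K(\theta)$ first $w,x$, and then $f^{(j)},g^{(j)},s^{(j)}$ in this order for $j=0,\dots,N$. Before step $j$, the state equations determine $w^{(\le j)}$ and $x^{(\le j)}$. For $j\ge n$ the three costs are bounded as follows.

- The vector $f^{(j)}=Pw^{(j+1)}-J_0w^{(j)}$ costs at most $\varrho-\gamma-\kappa-r$, by Lemma 5(b).
- The vector $g^{(j)}$ costs at most $\gamma$, by Lemma 3(b) and (D).
- The vector $s^{(j)}$ costs at most $p-\varrho'$. Indeed, the derivative of $Z^\top x=0$ expresses $Z^\top Ms$ through $\theta,w,f,x,g$, and (D) applies.

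The sum of these bounds is $p-r+(\varrho-\varrho')(1-p+\varrho')$. If $\varrho'<p$, it is at most $p-r$. If $\varrho'=p$, it equals $\varrho-r\le m-r$. In both cases it is at most $p-1$. The total is therefore at most
$$2n+n(2n+p)+(N+1-n)(p-1)=p(N+1)-1.\qquad∎$$

## 5. A PI Global Tracking Controller

In the next two propositions $J_1,\dots,J_m$ are arbitrary skew-symmetric matrices. The conclusions hold for all gains $K_P,K_I>0$ and $\varepsilon>0$.

**Proposition 1.** Let $r\ge p+4$. There is a nonzero polynomial $\Delta_1$ with the following property. If $\Delta_1(\theta)\ne0$, the controller (2) solves the global tracking problem for every bounded measurable source that does not die out. It does so exponentially for every persistent source.

*Proof.* Suppose first that $\theta$ is algebraically independent over $\mathbb K$, and consider an analytic hidden motion. The right-hand side of (11) is not positive, so Lemma 6 forces $x=\lambda w$ with $\lambda\in\mathbb F$. Then (1) and (3) give $\dot\lambda w=P^{-1}Ds$, and hence
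$$R^\top P^{-1}Ds=0. \tag{15}$$
By algebraic independence, $R^\top P^{-1}D$ has rank $\min(r,p)=p$. Therefore $s\equiv0$.

Apply Lemma 2 with state $(\theta,w,x)$, input $(u,s)$, and the dynamics (1), (3), $\dot\theta=0$. Let $\mathcal K$ be defined by $\theta\in\Theta$, $w\ne0$, $s\ne0$ and the algebraic conditions in (3). By Lemma 2(a), the projection of $\mathcal K_*$ to $\Theta$ contains no algebraically independent point. Such points are dense, so this semialgebraic set has empty interior. It therefore lies in the zero set of a nonzero polynomial $\Delta_1$.

Let $\Delta_1(\theta)\ne0$. By Lemma 2(b), every hidden motion has $s=0$ almost everywhere. If the source does not die out, every reference has a limit with nonzero source, and that limit carries no $w$. If the source is persistent, no limit carries one. Lemma 1 completes the proof. ∎

**Proposition 2.** Let $r\ge4$, or let $r\ge1$ and $r+p>m$. Put $N=2n^2+3n$. There is a nonzero polynomial $\Delta_2$ with the following property. If $s$ is periodic and of class $C^{N+1}$, and
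$$\Delta_2\big(\theta,s(t_0),\dot s(t_0),\dots,s^{(N)}(t_0)\big)\ne0 \tag{16}$$
at one instant $t_0$, then (2) solves the global tracking problem exponentially.

*Proof.* Let $\theta$ be algebraically independent over $\mathbb K$. Along every analytic hidden motion, $s^{(\le N)}$ satisfies a nonzero polynomial relation over $\mathbb K(\theta)$. For $r+p>m$ this is Lemma 7. For $r\ge4$ it follows from (11) if $w,x$ are independent, and from (15) otherwise.

Apply Lemma 2 with state $(\theta,w,x,s^{(\le N)})$ and input $(u,s^{(N+1)})$, now without the constraint $s\ne0$. The projection of $\mathcal K_*$ to the coordinates $(\theta,s^{(\le N)})$ contains no algebraically independent point. It thus lies in the zero set of a nonzero polynomial $\Delta_2$.

By Lemma 2(b) and continuity, $\Delta_2$ vanishes identically along every hidden motion whose source is of class $C^{N+1}$. The limits of a continuous periodic source are its translates. Under (16), no limit of any reference carries a $w$, and Lemma 1 applies. ∎

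**Remark 2.** For $\theta$ outside an algebraic hypersurface, $\Delta_2(\theta,\cdot)$ is not the zero polynomial. The exceptional sources then solve one algebraic differential equation. Any periodic $C^{N+1}$ source satisfies (16) after the addition of almost any trigonometric polynomial of degree at most $N$ with the same period, however small. The reason is that the coefficients map affinely onto the derivatives at $t_0$.

The next result shows that the dependence on $p$ in Proposition 1 is necessary, and so is the leak. Let $e_i$ denote the unit vectors.

**Proposition 3.** Let $J_i=e_{i+1}e_1^\top-e_1e_{i+1}^\top$ for $i=1,\dots,m$.

(a) Let $m=r\le p-1$, and let $n\ge p$ be odd. Every network in some nonempty open set has a nonzero sinusoidal source and an admissible trajectory that (2) fails to track globally, whatever the gains.

(b) Let $m=n-1$, $r\le n-2$, $p=1$ and $s\equiv1$. For almost every network, (2) with $\varepsilon=0$ does not solve the global tracking problem.

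*Proof.* (a) Choose $J_0$ with kernel $\mathbb Re_1$. Since $n$ is odd, every nearby skew-symmetric matrix has a unique kernel vector $w$ with first entry one, and $w$ depends analytically on the matrix. For $J_0+J(u)$, the vectors $q_i=\partial w/\partial u_i$ at $u=0$ satisfy $q_i\perp e_1$ and $J_0q_i=-e_{i+1}$. They are therefore independent.

Take $R=[q_1,\dots,q_m]$. The equation $R^\top w=0$ holds at $u=0$, where its Jacobian $R^\top R$ is invertible. So all nearby networks have constant $u_\star$ and $w\ne0$ with
$$[J_0+J(u_\star)]w=0,\qquad R^\top w=0. \tag{17}$$
Choose $\omega>0$ such that $H=\mathrm i\omega P-J_0-J(u_\star)+Q$ is invertible. The $m<p$ equations $w^\top J_iH^{-1}Ds_0=0$ have a solution $s_0\in\mathbb C^p\setminus\{0\}$. For $s=\operatorname{Re}(s_0e^{\mathrm i\omega t})$, the trajectory $x_\star=\operatorname{Re}(H^{-1}Ds_0e^{\mathrm i\omega t})$ is admissible and carries $w$. Remark 1 applies.

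(b) For almost every network there is $\xi$ with $R^\top\xi=0$, $D^\top\xi=0$ and $\xi_1\ne0$. The vectors $J_i\xi$ span $\xi^\perp$, which contains $J_0\xi$ and $D$. Hence $\xi$ and $2\xi$ are equilibria for some constant inputs $u'$ and $u''$. For the reference $(\xi,u')$, the point $x=2\xi$, $z=K_I^{-1}(u''-u')$ is a closed-loop equilibrium, because $y=0$ there. ∎

**Remark 3.** The construction of (17) does not involve $p$, so it also applies when $m=r\ge p+4$. In these networks the feedforward $u=u_\star$ alone leaves the constant error $w$, so Proposition 1 depends on the feedback. Some hypothesis on the source is needed as well. For $s=0$, the admissible trajectory $x_\star=w$ cannot be approached from $x(0)=0$ by any control.

## 6. Application to the Boost and Modular Multilevel Converters

Genericity in Section 5 concerns all entries of $(P,J_0,R,D)$, so a given sparse circuit may be exceptional. For the two converters of [1], Lemma 1 can be checked directly.

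### 6.1 The boost converter

The model, with positive parameters, is
$$\tfrac L2\dot x_1=E-ux_2,\qquad C\dot x_2=ux_1-x_2/R_l.$$

**Proposition 4.** If $E$ is bounded and periodic with nonzero mean, (2) solves the global tracking problem exponentially.

*Proof.* Suppose a limit carries $w$. By (3), $w_2=0$, $w_1$ is a nonzero constant, and $x_2=0$. Then $\frac L2\dot x_1$ is a translate of $E$, so $x_1$ is unbounded. This is impossible for a limit, and Lemma 1 applies. ∎

### 6.2 The modular multilevel converter

Let $i_U,i_L$ be the arm currents, $v_U,v_L$ the arm capacitor voltages and $u_U,u_L$ the insertion indexes. After a linear change of state and input, the model of [1] reads
$$
\begin{aligned}
L_a\tfrac{d}{dt}(i_U+i_L)&=v_{dc}-R_a(i_U+i_L)-u_Uv_U-u_Lv_L,\\
(L_a+2L_l)\tfrac{d}{dt}(i_U-i_L)&=-(R_a+2R_l)(i_U-i_L)-u_Uv_U+u_Lv_L,\\
C'\dot v_U&=u_Ui_U,\qquad C'\dot v_L=u_Li_L.
\end{aligned}
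$$
The subscripts $a$ and $l$ refer to the arm and the load, and all parameters are positive.

In these variables the rank condition of [1] is $i_Ui_L\ne0$ along the reference. On a periodic trajectory, $\int u_Ui_U\,dt=0$ over a period. If $u_U>0$, the current $i_U$ must therefore vanish in every period, and the rank condition fails.

**Proposition 5.** If $v_{dc}$ is a nonzero constant, (2) solves the global tracking problem for the MMC exponentially.

*Proof.* Suppose a limit carries $w$. The current components of $w$ vanish, so its voltage components $w_U,w_L$ are constant. The remaining conditions in (3) are
$$u_Uw_U=u_Lw_L=0,\qquad i_Uw_U=i_Lw_L=0.$$
By symmetry we may assume $w_U\ne0$, so that $u_U=i_U=0$. Adding the two current equations gives $2L_l\,di_L/dt=-v_{dc}-2R_li_L$. Hence
$$i_L\to-\frac{v_{dc}}{2R_l},\qquad u_Lv_L\to v_{dc}\Big(1+\frac{R_a}{2R_l}\Big).$$
The derivative $u_Lv_Li_L$ of the nonnegative function $\frac12C'v_L^2$ then tends to a negative constant, which is impossible. Lemma 1 completes the proof. ∎

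## 7. Conclusions

For every switching structure and almost every passive linear network with $r\ge p+4$, a leaky PI solves the global tracking problem of [1] whenever the source does not die out. For generic smooth periodic sources it suffices that $r\ge4$, or that $r\ge1$ and $r+p>m$. No condition is placed on the admissible trajectory.

Two questions remain open. The best threshold in Proposition 1 that is valid for all $n$, $m$ and switching matrices lies between $p$ and $p+4$, and we have not determined it. We also do not know whether one resistor suffices in Proposition 2 when $m>p$.

## References

1. R. Cisneros, M. Pirro, G. Bergna, R. Ortega, G. Ippoliti and M. Molinas. Global tracking passivity-based PI control of bilinear systems and its application to the boost and modular multilevel converters. arXiv:1503.07376, 2015.
2. S. R. Sanders and G. C. Verghese. Lyapunov-based control for switched power converters. *IEEE Trans. Power Electronics*, 7, 1992.
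3. D. Zonetti, G. Bergna-Diaz, R. Ortega and N. Monshizadeh. PID passivity-based droop control of power converters: Large-signal stability, robustness and performance. arXiv:2101.05047, 2021.
4. A. Bobtsov et al. A globally stable practically implementable PI passivity-based controller for switched power converters. arXiv:2005.01671, 2020.
5. A. Moreschini et al. Globally stable discrete time PID passivity-based control of power converters: Simulation and experimental results. arXiv:2508.18719, 2025.
6. M. Balde, P. Jouan and S. Naciri. Stability of uniformly bounded switched systems and observability. arXiv:1201.4078, 2012.
7. J.-P. Gauthier and I. Kupka. *Deterministic Observation Theory and Applications*. Cambridge University Press, 2001.
8. Y. Chitour, F. Jean and E. Trélat. Singular trajectories of control-affine systems. *SIAM J. Control Optim.*, 47, 2008.
9. J. Kirchhoff. Linear port-Hamiltonian systems are generically controllable. arXiv:2104.02111, 2021.
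10. Z. Artstein. Uniform asymptotic stability via the limiting equations. *J. Differential Equations*, 27, 1978.
11. J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
12. S. Lang. *Algebra*, revised third edition. Springer, 2002.
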